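# A Short Proof of Coverage for a Corrected Yi–Xie Percentile Interval in Stochastic Simulation

Claude

*Autonomous unpublished manuscript*

Yi and Xie [2017] combine the bootstrap, sequential screening and a restart to build a confidence interval for a percentile that measures input uncertainty. We give a three-paragraph proof of coverage, assuming jointly normal outputs and design parameters fixed in advance. With one screening round, the proof gives their main theorem for the published procedure. With any number of rounds, it gives the same guarantee after a Bonferroni denominator is corrected. Some correction is unavoidable: we construct two-round examples in which the error probability of the published procedure exceeds the claimed bound by an arbitrarily large factor. Coverage of the percentile itself follows once the lower rank is also corrected.

Additional Key Words and Phrases: Coverage probability, input uncertainty, nested simulation, order statistics, sequential screening

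## 1. INTRODUCTION

A simulation inherits the statistical error of its input model. One way to measure the effect is to resample the data, simulate under each resampled model, and report a percentile of the mean responses. This percentile is itself estimated with error, since both the number of models and the number of replications are finite. *Our goal is a short and complete proof that an interval estimate accounts for both errors when models are discarded along the way.*

Yi and Xie [2017] bracket the percentile between two order statistics of the true means. They screen for each order statistic in $M$ rounds and then simulate the survivors afresh. Their main result, Theorem 3.5, asserts that the resulting confidence interval (CI) covers each mean between the two order statistics with a prescribed probability. Their argument for the percentile runs through five theorems. It proves the screening guarantee for one round, and refers to a lemma of Nelson et al. [2001] for the extension to several rounds. We show that this extension fails.

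The tools that we use are established ones. Scheffé and Tukey [1945] validated order statistic intervals for arbitrary distributions. Boesel et al. [2003] studied screening with restart, and Lesnevski et al. [2007] treated multistage screening for the largest mean by dividing the error among stages and comparisons. Lan et al. [2010] divided the error of a nested simulation between its two levels. Counting significant comparisons to bound a rank appears in Al Mohamad et al. [2018]. Our induction, which keeps discarded candidates on the correct side of a cut, is of a kind familiar from top-$k$ selection; see Simchowitz et al. [2016] for such an algorithm. Zhu et al. [2025] give a related screening interval with asymptotic coverage.

There are also precedents for our counterexample. Ellis et al. [2018] show that a Bonferroni correction based on the number of surviving hypotheses can fail under dependence. Wei [2026] uses nearly collinear normal variables and $t$ tests at a vanishing level to violate the Simes bound.

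This paper makes two contributions.

1. Under the normality assumptions of Section 2, we prove coverage directly from Student's theorem and the union bound. All means between the two order statistics are covered simultaneously, and ties are allowed. The screening and estimation rules are the published ones when $M=1$. When $M\ge2$, one denominator changes.
2. We show that the published Theorem 3.5 is false for $M=2$, so it cannot be proved in its printed generality. We also show that the published lower rank can make the interval undercover the percentile.

Section 2 sets out the model. Section 3 describes the procedure and states the coverage theorem, Section 4 gives the counterexamples, and Section 5 concludes. The two theorems are proved in the Appendix.

## 2. PROBLEM DESCRIPTION AND PROPOSED APPROACH

Given data $\mathbf X_m$, let $F^{(1)},\dots,F^{(B)}$ be i.i.d. bootstrapped input models, where $B\ge2$. We call them *samples*. Their mean responses are $\mu_b=\mu(F^{(b)})$, with ordered values $\mu_{[1]}\le\dots\le\mu_{[B]}$. For $0<\beta<1$, the percentile of interest is
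$$Q=\inf\{q:\Pr(\mu_1\le q\mid\mathbf X_m)\ge1-\beta\}.$$
Fix positive error levels $\alpha_o,\alpha_S,\alpha_E$, and put $\alpha_I=2\alpha_S+\alpha_E$ and $\alpha=\alpha_o+\alpha_I<1$.

Phase I of the procedure uses common random numbers, and Phase II uses fresh antithetic pairs. Conditional on the data and the samples, we assume the following.

- **(A1)** The Phase I output vectors $(Y_{1r},\dots,Y_{Br})$, $r=1,2,\dots$, are i.i.d. multivariate normal with mean $(\mu_1,\dots,\mu_B)$ and any covariance matrix, possibly singular.
- **(A2)** Given Phase I, the antithetic pair averages at a surviving sample $b$ are i.i.d. normal with mean $\mu_b$, possibly with zero variance. Their number $N_b\ge2$ is determined by Phase I.

Yi and Xie state normality for individual outputs. Assumptions (A1) and (A2) spell out the joint normality on which their $t$ statistics rely. The design parameters are fixed in advance. Like their proof, ours does not treat tuning them on outputs that are later reused.

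We use Student's theorem in the following form. If $n\ge2$ i.i.d. normal variables with mean at most zero have sample mean $\bar W$ and sample standard deviation $S$, then
$$\Pr\left(\bar W>t_{n-1,1-p}\,S/\sqrt n\right)\le p.\tag{1}$$
If their variance is zero, the probability is zero.

*Our approach is to list, before any simulation is run, all the comparisons whose failure could matter.* The list does not depend on which samples survive, so one union bound controls it. The rest of the screening argument is deterministic.

## 3. COVERAGE OF THE SEQUENTIAL APPROACH

### 3.1. Quantifying Finite Sampling Error

The procedure targets two fixed ranks $1\le k_1\le k_2\le B$. They may be arbitrary if we only wish to cover $\mu_{[k_1]},\dots,\mu_{[k_2]}$. To cover $Q$, we impose the classical condition
$$\Pr(V<k_1)+\Pr(V\ge k_2)\le\alpha_o,\qquad V\sim\text{Binomial}(B,1-\beta).\tag{2}$$

### 3.2. Quantifying Simulation Estimation Error

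*3.2.1. Phase I: Screening.* Fix cumulative replication counts $2\le n_1\le\dots\le n_M$. Yi and Xie take $n_\ell=n_0R^{\ell-1}$. The following screen is run once for $k=k_1$ and once for $k=k_2$.

The screen partitions the samples into survivors $I$, samples discarded as low $L$, and samples discarded as high $U$. Initially every sample is in $I$. In round $\ell$, use the first $n_\ell$ replications to compute the sample means $\bar Y_i$ and the sample standard deviations $S_{ij}$ of the differences $Y_{ir}-Y_{jr}$. We *declare $j$ below $i$*, and $i$ above $j$, if
$$\bar Y_i-\bar Y_j>t_{n_\ell-1,\;1-\alpha_S/(MD_\ell)}\,\frac{S_{ij}}{\sqrt{n_\ell}}.\tag{3}$$
Using the sets as they stand at the start of the round, move each $i\in I$
$$\begin{aligned}
&\text{to }U\quad\text{if}\quad |L|+\#\{j\in I:\ j\text{ is declared below }i\}\ge k,\\
&\text{to }L\quad\text{if}\quad |U|+\#\{j\in I:\ j\text{ is declared above }i\}\ge B-k+1.
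\end{aligned}\tag{4}$$
Stop after round $M$, or earlier if $|I|=1$. Denote the final surviving sets for $k_1$ and $k_2$ by $I^1$ and $I^2$.

Since $|L|+|I|+|U|=B$, rule (4) is Step (3a) in Section 3.2.1 of Yi and Xie, written with complementary counts. Their denominator in (3) is $D_\ell=|I|-1$. Ours is
$$D_\ell=k(B-k+1)-1\quad(\ell<M),\qquad D_M=B-1.\tag{5}$$
The two choices agree when $M=1$.

*3.2.2. Phase II: Estimation.* At each survivor $b$, let $\widehat\mu_b$ and $\widehat\sigma_b$ be the sample mean and standard deviation of the $N_b$ new pair averages. Any allocation satisfying (A2) may be used, including allocation in proportion to the Phase I variances. With $H_b=t_{N_b-1,1-\alpha_E/2}\,\widehat\sigma_b/\sqrt{N_b}$, the interval has endpoints
$$C_L=\min_{b\in I^1}(\widehat\mu_b-H_b),\qquad C_U=\max_{b\in I^2}(\widehat\mu_b+H_b).$$

**THEOREM 3.1.** *Assume (A1) and (A2), and use the denominators (5). For every $M\ge1$ and all ranks $k_1\le k_2$,*
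$$\Pr\left(\mu_{[b]}\in[C_L,C_U]\text{ for all }k_1\le b\le k_2\;\middle|\;\mathbf X_m,F^{(1)},\dots,F^{(B)}\right)\ge1-\alpha_I.\tag{6}$$
*If the ranks satisfy (2), then also $\Pr(Q\in[C_L,C_U]\mid\mathbf X_m)\ge1-\alpha$.*

Averaging (6) over the samples gives the conclusion of Theorem 3.5 of Yi and Xie, with the same $\alpha_I$. The cost of (5) is more cautious screening. Each $D_\ell$ is at most $\min(k,B-k+1)$ times their first-round denominator $B-1$.

## 4. COUNTEREXAMPLES

This section explains why corrections are needed. The proof of Theorem 3.1 does not depend on it.

In both examples the data consist of $m$ distinct points. Each possible bootstrapped model then has probability at most $m!/m^m$, which tends to zero. Normal variables are generated by inversion, so an antithetic run changes their signs.

### 4.1. The Published Denominator

The number $|I|-1$ depends on outputs that the next round uses again. It can be small on exactly those outcomes where a misleading comparison is about to be made.

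**THEOREM 4.1.** *Use the published denominator $D_\ell=|I|-1$, with $M=2$, $n_1=10$, $n_2=11$ and $k_1=1$. For every $c>0$, there are data, a number $B$, levels $\alpha_S=\alpha_E$ and a simulation model satisfying (A1) and (A2) such that*
$$\Pr(C_L>\mu_{[k_1]}\mid\mathbf X_m)>c\,\alpha_I.$$

The values $n_0=10$, $R=1.1$ and $M=2$ lie in the design ranges of Yi and Xie. Their rank rule gives $k_1=1$ when, for example, $\alpha_o=0.02$ and $\beta^B=0.01$. However, the construction needs very large $B$, very small $\alpha_S$ and a singular covariance matrix. It refutes the general guarantee but does not show undercoverage in their experiments.

### 4.2. The Published Lower Rank

When the means are distinct, the rank $k_1$ in Section 3.1 of Yi and Xie is the least $k$ with $\Pr(V<k)\ge\alpha_o/2$. This can be one too large for (2).

Take $B=10$, $\beta=1/2$, $\alpha_o=0.04$ and $\alpha=0.05$. Since $\Pr(V<2)=11/1024$ and $\Pr(V<3)=56/1024$, their rule gives $k_1=3$. Let $Y(F)=\mu(F)+Z_0$, where $\mu$ is injective on the bootstrapped models and $Z_0$ is a common standard normal variable. All differences and pair averages are free of noise, so $C_L=\mu_{[3]}$ whenever the ten samples are distinct. As $m\to\infty$, the probability that they are distinct tends to one, and $\Pr(\mu_1\le Q\mid\mathbf X_m)\to1/2$. Hence
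$$\Pr(C_L>Q\mid\mathbf X_m)\longrightarrow56/1024>\alpha.$$

## 5. CONCLUSIONS

Under (A1) and (A2), coverage follows from a fixed list of $t$ comparisons, two one-sided limits and a binomial count. This proves the main theorem of Yi and Xie unchanged for one round, and for any number of rounds with the denominators (5). The published denominator does not give the guarantee in general. We have not determined whether $D_\ell=B-1$ would suffice in every round when $1<k<B$.

## APPENDIX

**PROOF. (THEOREM 3.1)**

*Screening.* Condition on the data and the samples, and relabel so that $\mu_1\le\dots\le\mu_B$. Regard all $n_M$ output vectors as generated in advance, so that (3) is defined even for discarded samples. Fix $k\in\{k_1,k_2\}$. In a round $\ell<M$, *watch* the pairs $i<j$ with $i\le k\le j$. In round $M$, watch only those containing $k$. Round $\ell$ thus has exactly $D_\ell$ watched pairs. By (1), each has probability at most $\alpha_S/(MD_\ell)$ of being *reversed*, meaning that $j$ is declared below $i$. So with probability at least $1-\alpha_S$, no watched pair is reversed in any round. On this event, every round starts with
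$$L\subseteq\{1,\dots,k-1\},\qquad U\subseteq\{k+1,\dots,B\}.$$
Indeed, suppose this holds at the start of a round $\ell<M$, and let $i\le k$. No $j\ge k$ is declared below $i$, so the first count in (4) is at most $k-1$ and $i$ does not enter $U$. Symmetrically, no $i\ge k$ enters $L$, and the inclusions persist. In round $M$ the same reasoning applies to $i=k$. Hence sample $k$ survives.

*Estimation.* If $k_1\in I^1$, then $C_L\le\widehat\mu_{k_1}-H_{k_1}$. Given Phase I, the right side exceeds $\mu_{k_1}$ with probability at most $\alpha_E/2$, by (A2) and (1). Therefore $\Pr(C_L>\mu_{k_1})\le\alpha_S+\alpha_E/2$. Symmetrically, $\Pr(C_U<\mu_{k_2})\le\alpha_S+\alpha_E/2$. Adding these bounds proves (6).

*The percentile.* Return to the original labels and condition only on $\mathbf X_m$. The $\mu_b$ are i.i.d., and $\Pr(\mu_b<Q)\le1-\beta\le\Pr(\mu_b\le Q)$. A binomial variable increases stochastically with its success probability, so
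$$\begin{aligned}
\Pr(\mu_{[k_1]}>Q)&=\Pr(\#\{b:\mu_b\le Q\}<k_1)\le\Pr(V<k_1),\\
\Pr(\mu_{[k_2]}<Q)&=\Pr(\#\{b:\mu_b<Q\}\ge k_2)\le\Pr(V\ge k_2).
\end{aligned}$$
By (2) and (6), the chain $C_L\le\mu_{[k_1]}\le Q\le\mu_{[k_2]}\le C_U$ fails with probability at most $\alpha_o+\alpha_I=\alpha$. □

**PROOF. (THEOREM 4.1)**

*The model.* Fix an integer $d>\max(1,24c)$. Let $T$ be the set of pairs $h=(i,a)$, where $1\le i\le d$ and $a\in\mathbb Z^d$ satisfies $a_i=0$ and $1\le a_j\le d$ for $j\ne i$. Then $|T|=d^d$. Give each possible bootstrapped model $F$ a *type* in $T\cup\{0\}$ and a number $\eta(F)\in(0,1)$, with $\eta$ injective.

We can choose $B$, $m$ and the types so that, with probability at least $1/2$, the $B$ samples are distinct and include every type. To see this, assign types independently and uniformly. For large $B$, any $B$ distinct models include every type with probability at least $3/4$. For large $m$, the samples are distinct with probability at least $3/4$. Some fixed assignment therefore has the required property. Condition on such a draw of samples.

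Let $s\downarrow0$, with all implied constants depending only on $d$ and $B$. Put $\alpha_S=\alpha_E=s^{90}$ and $\kappa=\log(1/s)$. For $h=(i,a)$, put $v_h=e_i+s^7a$, where $e_i$ is the $i$th unit vector. Each replication uses independent standard normal variables $Z_0$ and $Z=(Z_1,\dots,Z_d)$, and has outputs
$$Y(F)=s^2\eta(F)+Z_0+\begin{cases}0,&F\text{ has type }0,\\ s\sum_ja_j+v_h\cdot Z,&F\text{ has type }h=(i,a).\end{cases}$$
Assumption (A1) holds. So does (A2), because every pair average equals the true mean.

For $k=1$, the set $L$ stays empty, and a sample is removed exactly when a current survivor is declared below it. Samples of one type differ by constants. Hence only the one with least $\eta$ can survive round 1, and it is declared below anything that the others are. We may therefore ignore the others and name each remaining sample by its type. Sample $0$ has the smallest mean, so **if $0$ is removed, then $C_L>\mu_{[1]}$.** Note that $Y_h-Y_0=\lambda_h+v_h\cdot Z$ with $\lambda_h=O(s)$.

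*The events.* Write $A_\ell(v)$ and $S_\ell(v)$ for the sample mean and standard deviation of $v\cdot Z$ over the first $n_\ell$ replications. Each $S_\ell$ is a seminorm in $v$. Since round 2 adds one observation to ten, $S_1\le2S_2$ and $|A_1-A_2|\le S_2$.

Put $p=\alpha_S/(4d^{d-1})$. The $t$ distribution with $\nu$ degrees of freedom has tail of order $x^{-\nu}$. Thus the round 1 critical value $\tau_1$ has exact order $s^{-10}$, and $\tau_2:=t_{10,1-p}$ has exact order $s^{-9}$. For $h\in T$, define
$$E_h=\left\{\lambda_h+A_2(v_h)<-\tau_2S_2(v_h)/\sqrt{11}\right\}.$$
If $\lambda_h$ were zero, this event would have probability $p$. The variable $\sqrt{11}(\lambda_h+A_2(v_h))/\|v_h\|$ is normal with mean $O(s)$ and variance one, and it is independent of $S_2(v_h)$. On $[-\kappa,\kappa]$ its density is uniformly $1+o(1)$ times the standard normal density. Both laws give mass $o(p)$ to the complement. Hence $\Pr(E_h)=(1+o(1))p$.

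Fix $h$. For $g\in T\setminus\{h\}$, let $w_g$ be the component of $v_g$ orthogonal to $v_h$. The matrix $(v_h,v_g)$ has a $2\times2$ minor of absolute value at least $s^7$, and $\|v_h\|\le2$. It follows that $\|w_g\|\ge s^7/2$. Let $G_h$ be the part of $E_h$ on which

- $S_1(w_g)\ge s^8$ for all $g\in T\setminus\{h\}$, and
- every coordinate of $Z$ in all eleven replications has absolute value at most $\kappa$.

The first condition has probability $1-o(1)$, and by orthogonality it is independent of $E_h$. The second fails with probability $o(p)$. Therefore $\Pr(G_h)=(1+o(1))p$.

*The screen on $G_h$.* Let $h=(i,a)$ and let $s$ be small. On $G_h$, all differences of sample means are $O(\kappa)$. The definition of $E_h$ then gives $S_\ell(v_h)=O(\kappa s^9)$ for $\ell=1,2$. Both $v_g$ and $v_g-v_h$ differ from $w_g$ by bounded multiples of $v_h$, so
$$S_1(v_g-v_h)\ge s^8/2,\qquad S_2(v_g)\ge s^8/4\qquad(g\in T\setminus\{h\}).\tag{7}$$
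Four facts follow.

1. *The events $G_h$ are disjoint.* Since $\tau_2s^8/\kappa\to\infty$, the second bound in (7) rules out $E_g$ for every $g\ne h$.

2. *Sample $h$ survives round 1.* Since $\tau_1s^8/\kappa\to\infty$, the first bound in (7) prevents any $g\in T\setminus\{h\}$ from being declared below $h$. Also $\lambda_h+A_1(v_h)\le\lambda_h+A_2(v_h)+S_2(v_h)<0$, so $0$ is not declared below $h$.

3. *At most $2d^{d-1}$ members of $T$ survive round 1.* We have $S_1(e_i)\le S_1(v_h)+s^7S_1(a)=O(\kappa s^7)$. Take $(j,b)\in T$ with $j\ne i$ and $b_i>1$. Its output minus that of $(j,b-e_i)$ is $s+O(s^2)+s^7Z_i$, where the $O(s^2)$ term is constant across replications. This difference has sample mean $(1+o(1))s$, while its threshold in (3) is $\tau_1s^7S_1(e_i)/\sqrt{10}=O(\kappa s^4)$. So $(j,b)$ is removed. At most $d^{d-1}+(d-1)d^{d-2}\le2d^{d-1}$ members of $T$ remain.

4. *Sample $0$ is removed.* If it survives round 1, then round 2 takes place, by fact 2. By fact 3, the published denominator is at most $2d^{d-1}$, so the critical value is at most $\tau_2$. Since $E_h$ occurs, $h$ is declared below $0$.

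Summing over $h$ and removing the conditioning on the samples gives
$$\Pr(C_L>\mu_{[1]}\mid\mathbf X_m)\ge\frac{1-o(1)}2\,d^dp=(1-o(1))\frac d{24}\,\alpha_I.$$
This exceeds $c\,\alpha_I$ for small $s$. □
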